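# How Much Does the Agreement Matrix Forget?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many crowdsourcing algorithms estimate the reliabilities of $n$ users from one table, which records the agreements minus the disagreements of each pair of users. We determine how much accuracy this compression costs when the user–item graph is arbitrary and the reliabilities are bounded away from $\pm1$. If every item has at most $\Delta$ ratings, the optimal asymptotic squared error grows by a factor $O(\Delta)$. This is tight: adding a $1/\Delta$ fraction of further ratings can multiply the best error attainable from the table by $\Omega(\Delta)$.

No other table of polynomial size is essentially better. For $n\ge C\Delta^4$, the least worst-case loss of any fixed summary with $n^k$ additive counters is $\Theta(1+\Delta/k^2)$. Constant loss therefore requires $n^{\Theta(\sqrt\Delta)}$ counters. In contrast, one reweighted agreement matrix has constant loss once the total strength of each item's raters is roughly known.

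**Keywords:** Crowdsourcing, method of moments, Fisher information, approximate degree

## 1. INTRODUCTION

A crowdsourcing system collects answers to yes/no questions from users of unknown quality. To weigh those answers, it must learn how reliable each user is, usually without knowing any true answer. The available evidence is agreement: reliable users agree with one another more often than chance predicts.

Dalvi, Dasgupta, Kumar and Rastogi [3] studied this problem when the assignment graph $G$ between users and items is arbitrary, as it is when users choose what to rate. Their algorithms estimate reliabilities by first replacing the rating matrix $U$ with the *agreement matrix* $U^tU$. Later algorithms take the same first step [1, 14]. The step is convenient: the matrix has $n^2$ entries however many items there are, and matrices from separate batches can be added.

These works analyze particular ways of using $U^tU$. We ask about the first step itself. *How much information about the users is gone once the ratings have been replaced by $U^tU$, and would another summary keep more?*

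Existing results suggest that little is lost. Agreements support minimax optimal estimation under random assignment [1], and they identify the reliabilities under weak conditions on a general graph [14]. We show that the loss can nevertheless be large.

**Main results.** The *loss* of a summary is the factor by which it increases the optimal asymptotic mean squared error. Let $\Delta$ bound the number of ratings per item.

1. The worst-case loss of the agreement matrix is $\Theta(\Delta)$. The lower bound also holds at finite sample sizes, on an explicit graph in which all pairs of users share equally many items.
2. On graphs that treat all users alike, with informative users and item degrees $\delta_i\ge3$, the loss is of order $(\sum\delta_i)(\sum\delta_i^3)/(\sum\delta_i^2)^2$. Power-law item popularity is enough to make it polynomial in $\Delta$.
3. Our main theorem covers every summary made of $n^k$ counters, each incremented by an arbitrary fixed function of an item's ratings. The best worst-case loss is $\Theta(1+\Delta/k^2)$, and moments of order $k$ attain it.
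4. Weighting each item inversely to one plus the total strength of its raters gives constant loss on every graph. If all users are informative, it suffices to divide by the item's degree.

## 2. RELATED WORK

The rating model is the one-coin case of the model of Dawid and Skene [4]. Ghosh et al. [6] and Karger et al. [11] gave guarantees for complete or random assignments, and Gao et al. [5] found the exact exponent of the labeling error. Dalvi et al. [3] treated fixed graphs with an eigenvalue gap.

The closest work concerns moment methods. Bonald and Combes [1] give a streaming algorithm based on agreements and prove it minimax optimal under random assignment. Ma et al. [14] characterize identifiability through connectivity and odd cycles in the co-rating graph, and analyze a rank-one fit. Ibrahim et al. [9] use pairwise co-occurrence tables. Zhang et al. [18] initialize EM with moments of order at most three.

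All these moment statistics are polynomial-size summaries in our sense. The lower bounds in this literature apply to algorithms that see all the data, so they do not measure the cost of summarizing. We know of no earlier bound on that cost for arbitrary graphs. Cheng et al. [2] study a different compression, the replacement of an item's labels by their majority.

Down-weighting pairs from large clusters is an established idea in pairwise likelihood [10] and in rank breaking [12]. Our reweighting is an instance of it; the contribution is a guarantee that holds on all graphs.

The function $\Delta/k^2$ comes from the polynomial approximation of OR, as studied by Nisan and Szegedy [15]. We use the square interpolation nodes of Špalek [17]. Our passage from polynomials to arbitrary summaries is inspired by Sherstov's pattern matrix method [16]. An additional difficulty here is that the norm in which a function must be approximated depends on the unknown reliabilities. Lemma 5.1 is in the spirit of classical results on information loss [13], and we give a direct proof.

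## 3. PROBLEM DESCRIPTION

There are $m$ items and $n$ users. The graph $G$ assigns to item $i$ a set $S_i$ of raters, of size $\delta_i\le\Delta$.

### 3.1 Rating generation model

Item $i$ has a quality $q_i\in\{-1,1\}$ and user $j$ has a reliability $w_j$. Independently for each $j\in S_i$, the rating $U_{ij}$ equals $q_i$ with probability $(1+w_j)/2$ and $-q_i$ otherwise. For $j\notin S_i$ we set $U_{ij}=0$. Write $U_i$ for the $i$th row.

We fix $b\in(0,1)$ and assume $|w_j|\le b$. Constants $c,C>0$ may depend on $b$ and may change from line to line.

We take the $q_i$ to be independent fair signs. Lower bounds on the error then also hold for worst-case qualities. Our upper bounds use only even functions of the rows, whose distributions do not depend on $q$.

### 3.2 Problem definition

A *summary with $d$ counters* is a map $\phi:\{-1,0,1\}^n\to\mathbb Z^d$. The estimator receives the whole graph $G$ and the vector
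$$\Phi=\sum_i\phi(U_i),$$
and has unlimited computing time. The *order-$k$ moment summary* lists all monomials of positive even degree at most $k$. It has at most $\binom{n+k}{k}\le n^k$ counters for $n\ge4$ and $k\ge2$. For $k=2$ it is $U^tU$.

As in [3], let $\mathrm{error}(\hat w)=\frac1n\mathbb E\|\hat w-w\|^2$. Let $I$ be the Fisher information matrix of $U$ about $w$. Now replace every item by $N$ independent items with the same raters, and let $J$ be the limit of $1/N$ times the Fisher information of $\Phi$. Lemma 5.1 shows that the limit exists. For nonsingular $I$, define
$$\mathrm{loss}(\phi;G,w)=\frac{\operatorname{tr}J^{-1}}{\operatorname{tr}I^{-1}},$$
with value $\infty$ if $J$ is singular. Since $J\preceq I$, the loss is at least 1.

This ratio has the usual interpretation. The locally optimal asymptotic error is $\operatorname{tr}J^{-1}/(nN)$ from the summary and $\operatorname{tr}I^{-1}/(nN)$ from the ratings. The van Trees inequality gives the lower bounds [7], and the generalized method of moments attains them locally [8].

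## 4. TECHNIQUES

### 4.1 Background

Write $\mathbb E_i$ and $\mathrm{Var}_i$ for the mean and variance of a function of $U_i$. Write $\partial_v$ for the derivative with respect to $w$ in direction $v$. Define the *strength* of item $i$ and the *spread* of the instance by
$$s_i=\sum_{j\in S_i}w_j^2,\qquad \kappa=\frac{\max_i(1+s_i)}{\min_i(1+s_i)}\le1+\Delta .$$

We use three standard facts.

- The score of a statistic is the conditional expectation, given that statistic, of the score of the data.
- A positive definite matrix satisfies $(J^{-1})_{jj}\ge1/J_{jj}$.
- (Van Trees [7].) Suppose a scalar parameter in a smooth model has a smooth prior that vanishes at the ends of its interval and has Fisher information $I_0$. If the data have Fisher information at most $I_1$, every estimator has Bayes squared error at least $1/(I_0+I_1)$.

### 4.2 The agreement matrix

When user $j$ rates an item with one partner, her mistake affects one entry in row $j$ of $U^tU$. Such errors average out along the row. When she rates a popular item, one mistake moves many entries together. Once both kinds of item have been added into the same entries, the second kind of noise hides the first kind of signal.

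**THEOREM 4.1 (MORE RATINGS CAN HURT).** *Let $n\ge3$, $N\ge n^2$ and $w\in[1/4,3/4]^n$. Let each pair of users rate $N$ items of its own.*

*(a) Some algorithm that reads only $U^tU$ has error $O(1/(nN))$.*

*(b) After adding $N$ items rated by everybody, every algorithm that reads only $U^tU$ and $G$ has worst-case error $\Omega(1/N)$.*

Here $\Delta=n$, and the added items account for a $1/\Delta$ fraction of the ratings. Dividing entrywise by $G^tG$, as in the second algorithm of [3], cannot help, because it happens after the sums are formed.

Call $G$ *symmetric* if all user sets of the same size occur equally often among the $S_i$. On such graphs we can determine the loss for every degree distribution.

**THEOREM 4.2.** *Let $G$ be symmetric with all $\delta_i\ge3$, and let $|w_j|\ge b_0>0$ for all $j$. Put $M_p=\sum_i\delta_i^p$. The loss of the agreement matrix is $\Theta(M_1M_3/M_2^2)$, with constants depending on $b_0$ and $b$.*

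For example, let the number of items of degree $\delta\in[3,\Delta]$ be of order $m\delta^{-\beta}$. The loss is $\Theta(\Delta^{1-|\beta-3|})$ for $0<|\beta-3|<1$, and $\Theta(\Delta/\log^2\Delta)$ for $\beta=3$.

### 4.3 Larger summaries

We would like to give item $i$ the weight $1/(1+s_i)$, but $s_i$ is unknown when the summary is formed. However, $s_i=\sum_jw_j^2U_{ij}^2$ is a quadratic function of the row. Higher moments therefore let us apply, afterwards, any weight that is a low-degree polynomial in $s_i$.

**THEOREM 4.3.** *For every $G$, $w$ and $k\ge2$, the order-$k$ moment summary satisfies*
$$J\succeq\frac{c}{1+\kappa/k^2}\,I .$$

In particular, the agreement matrix has loss $O(\kappa)$, with no assumption on expansion or user degrees. Our main theorem says that no other summary of comparable size improves on moments in the worst case.

**THEOREM 4.4 (SIZE VERSUS LOSS).** *Let $\Delta\ge3$, $k\ge2$ and $n\ge C\Delta^4$. Then*
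$$\inf_{\phi\text{ with at most }n^k\text{ counters}}\ \ \sup_{G,w}\ \mathrm{loss}(\phi;G,w)=\Theta\!\left(1+\frac{\Delta}{k^2}\right),$$
*where $G$ ranges over graphs with item degrees at most $\Delta$. The lower bound holds even if every item has exactly $\Delta$ raters.*

The map $\phi$ may depend on who rated the item, take majorities, or discard items that look suspicious. The only restriction is that it is fixed before the graph and the ratings are seen.

### 4.4 Reweighting

Rough advance knowledge of the strengths removes the obstacle.

**THEOREM 4.5.** *Let $\lambda_i>0$ be rational weights such that the numbers $\lambda_i(1+s_i)$ are within a factor $K$ of one another. On every graph, the statistic $U^t\operatorname{diag}(\lambda)U$ satisfies $J\succeq(c/K)I$.*

If all $|w_j|\ge b_0$, then $\lambda_i=1/\delta_i$ works with $K=2/b_0^2$. In general, the weights can be taken from a separate pilot sample that estimates each $1+s_i$ within a constant factor.

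## 5. ANALYSIS

We first express $J$ as the best signal-to-noise ratio of a linear combination of the counters. We then determine $I$ up to constants, which gives the upper bounds. After treating the agreement matrix, we show that any small summary behaves like a low-degree polynomial on a suitable crowd.

### 5.1 The information in a summary

In this subsection $\phi(i,x)$ may also depend on the item. This covers rational item weights, after clearing denominators. Let $F$ be the real span of the coordinates of $\phi$.

**LEMMA 5.1.** *The limit $J$ exists and, with $0/0=0$,*
$$v^tJv=\sup_{f\in F}\frac{\left(\sum_i\partial_v\mathbb E_if\right)^2}{\sum_i\mathrm{Var}_if}.\tag{1}$$

PROOF. A *cell* is a pair $e=(i,x)$, where $x$ is a possible row for item $i$. Let $p_e>0$ be its probability and $Y_e$ its count among the $N$ copies of item $i$. For a function $h$ on cells, put $[h]=\sum_eh_e(Y_e-Np_e)$. The score of the data is $[\sigma]$, where $\sigma=\partial_v\log p$.

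Let $\mathcal V$ be spanned by $F$ and the indicators of the items. Decompose $\sigma=\sigma'+\sigma''$ in $L^2(p)$, with $\sigma'\in\mathcal V$ and $\sigma''\perp\mathcal V$. Both parts have mean zero on every item, and $\|\sigma'\|^2$ is the right side of (1). The variable $[\sigma']$ is a function of $\Phi$ and is uncorrelated with $[\sigma'']$. So the information in $\Phi$, in direction $v$, is
$$N\|\sigma'\|^2+\big\|\mathbb E([\sigma'']\mid\Phi)\big\|_2^2.$$
We show that the last term stays bounded as $N\to\infty$. Implied constants in this proof may depend on everything except $N$.

The vector $(p_e\sigma''_e)$ lies in the Euclidean orthogonal complement of $\mathcal V$. Since $\phi$ is integer valued, that complement is spanned by integer vectors $z$. It therefore suffices to bound $\mathbb E([z/p]\mid\Phi)$ for each such $z$.

The arrays $Y$ and $Y-z$ have the same item totals and the same value of $\Phi$. Let $P$ be the probability mass function of $Y$, and put $\rho=P(Y-z)/P(Y)$. Summing over arrays with a given value of $\Phi$ gives
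$$\mathbb E(\rho\mid\Phi)=\Pr(Y+z\ge0\mid\Phi),$$
which is exponentially close to 1 in $L^2$.

When $|Y_e-Np_e|\le N^{2/3}$ for all $e$, the multinomial formula gives
$$\rho=\big(1+O(1/N)\big)\prod_e\Big(\frac{Y_e}{Np_e}\Big)^{z_e}=1+\frac{[z/p]}N+O\Big(\frac1N+\frac{\|Y-Np\|^2}{N^2}\Big).$$
The complementary event has probability $e^{-\Omega(N^{1/3})}$, and $\rho\le N^{O(1)}$ always. Hence $\|\rho-1-[z/p]/N\|_2=O(1/N)$. Conditioning on $\Phi$ gives $\|\mathbb E([z/p]\mid\Phi)\|_2=O(1)$. □

### 5.2 Upper bounds

Fix a direction $v$ and define
$$a_{ju}=v_jw_u+v_uw_j,\qquad f_v(x)=\sum_{j<u}a_{ju}x_jx_u,\qquad A_i=\sum_{j<u\in S_i}a_{ju}^2 .$$
Let $I_i$ be the Fisher information of row $i$, so that $I=\sum_iI_i$.

**LEMMA 5.2.** *We have $\partial_v\mathbb E_if_v=A_i$ and $\mathrm{Var}_if_v\le2(1+s_i)A_i$, where $f_v$ is held fixed under the derivative. Moreover,*
$$\frac{A_i}{2(1+s_i)}\le v^tI_iv\le\frac{CA_i}{1+s_i}.\tag{2}$$

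PROOF. Restrict all vectors to $S_i$ and drop the index $i$. The derivative formula follows from $\mathbb Ex_jx_u=w_jw_u$.

Since $f_v$ is even, we may compute its variance with $q=1$. Write $x=w+\xi$, where the $\xi_j$ are independent and centered, with variance at most 1. The linear and quadratic terms in $\xi$ are orthogonal, so
$$\mathrm{Var}f_v\le\sum_j\Big(\sum_{u\ne j}a_{ju}w_u\Big)^2+A\le(2s+1)A.$$
The lower bound in (2) follows from the Cauchy–Schwarz inequality $(\partial_v\mathbb Ef_v)^2\le v^tIv\cdot\mathrm{Var}f_v$.

For the upper bound, first suppose $s\ge3$. Revealing $q$ can only add information, so $v^tIv\le\|v\|^2/(1-b^2)$. This suffices, because
$$A=s\|v\|^2+(v\cdot w)^2-2\sum_jv_j^2w_j^2\ge(s-2)\|v\|^2\ge\tfrac14(1+s)\|v\|^2.$$

Now suppose $s<3$. The density of the row with respect to uniform signs is
$$p(x)=\tfrac12\prod_j(1+w_jx_j)+\tfrac12\prod_j(1-w_jx_j)=\sum_{|T|\text{ even}}w^Tx^T,$$
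where $w^T=\prod_{j\in T}w_j$. The AM–GM inequality gives $p\ge\prod_j\sqrt{1-w_j^2}\ge c$. For $|T|\ge2$,
$$\partial_vw^T=\frac1{|T|-1}\sum_{j<u\in T}a_{ju}w^{T\setminus\{j,u\}}.$$
Apply Parseval's identity, then Cauchy–Schwarz with $\binom{|T|}2\le(|T|-1)^2$:
$$v^tIv\le C\sum_{|T|\text{ even}}(\partial_vw^T)^2\le CA\prod_j(1+w_j^2)\le Ce^3A.\qquad\square$$

**LEMMA 5.3.** *If the numbers $\lambda_i(1+s_i)$ are positive and within a factor $K$ of one another, then*
$$\frac{(\sum_i\lambda_i\partial_v\mathbb E_if_v)^2}{\sum_i\lambda_i^2\mathrm{Var}_if_v}\ge\frac cK\,v^tIv .$$

PROOF. Rescale so that $1/K\le\lambda_i(1+s_i)\le1$. The numerator is $(\sum_i\lambda_iA_i)^2$ and the denominator is at most $2\sum_i\lambda_iA_i$. The ratio is thus at least $\frac1{2K}\sum_iA_i/(1+s_i)$. Now apply (2). □

PROOF OF THEOREM 4.5. Use $f(i,x)=\lambda_if_v(x)$ in (1) and apply Lemma 5.3. □

PROOF OF THEOREM 4.3. Let $r=\lfloor k/2\rfloor$ and $y_*=\max_i(1+s_i)$. With $T_r$ the Chebyshev polynomial, put
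$$\tau=T_r(1+2/\kappa)\ge1+2r^2/\kappa,\qquad P(y)=1-\frac{T_r(1+2/\kappa-2y/y_*)}{\tau}.$$
Since $P(0)=0$, the quotient $R(y)=P(y)/y$ is a polynomial of degree $r-1$. Hence
$$f(x)=R\Big(1+\sum_jw_j^2x_j^2\Big)f_v(x)$$
lies in the span of the order-$k$ summary. On item $i$ it equals $\lambda_if_v$, where $\lambda_i=R(1+s_i)$.

Since $|T_r|\le1$ on $[-1,1]$, we have $\lambda_i(1+s_i)=P(1+s_i)\in[1-1/\tau,\,2]$. Lemma 5.3 applies with $K=2+\kappa/r^2$, and (1) completes the proof. □

### 5.3 Lower bounds for the agreement matrix

PROOF OF THEOREM 4.2. Put $y_j=v_j/w_j$. Then $a_{ju}=w_jw_u(y_j+y_u)$, and
$$\sum_{j<u\in S_i}(y_j+y_u)^2=(\delta_i-2)\sum_{j\in S_i}y_j^2+\Big(\sum_{j\in S_i}y_j\Big)^2.$$
So $A_i=\Theta(\delta_i\|v_{S_i}\|^2)$. Also $1+s_i=\Theta(\delta_i)$, and symmetry gives $\sum_i\delta_i^p\|v_{S_i}\|^2=M_{p+1}\|v\|^2/n$. By (2), all eigenvalues of $I$ are $\Theta(M_1/n)$. Taking $f=f_v$ in (1) shows that all eigenvalues of $J$ are $\Omega(M_2^2/(nM_3))$.

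It remains to show $J_{jj}=O(M_2^2/(nM_3))$. Squares are constant on each item, so it suffices to consider $f=\sum_{u<u'}\gamma_{uu'}x_ux_{u'}$ with $\gamma$ symmetric. On an item rated by $j$, the derivative of $\mathbb E_if$ in $w_j$ is
$$g_i=\sum_{u\in S_i\setminus\{j\}}\gamma_{ju}w_u.$$
One item carries information at most $1/(1-b^2)$ about $w_j$, so $\mathrm{Var}_if\ge(1-b^2)g_i^2$.

By symmetry, the average of $g_i$ over the items of degree $\delta$ rated by $j$ is $(\delta-1)\alpha$, with $\alpha$ independent of $\delta$. Jensen's inequality within each degree and (1) give
$$J_{jj}\le C\,\frac{\big(\sum_{i:j\in S_i}(\delta_i-1)\big)^2}{\sum_{i:j\in S_i}(\delta_i-1)^2}=O\Big(\frac{M_2^2}{nM_3}\Big).\qquad\square$$

PROOF OF THEOREM 4.1. (a) For user $j$, split the other users into nearly equal sets $A$ and $B$. Average the entries of $U^tU/N$ over $\{j\}\times A$, over $\{j\}\times B$ and over $A\times B$. These averages have variance $O(1/(nN))$. Their means are $w_j\bar w_A$, $w_j\bar w_B$ and $\bar w_A\bar w_B$, where bars denote average reliabilities. Clip them to $[1/16,1]$ and apply the Lipschitz map $(x,y,z)\mapsto\sqrt{xy/z}$.

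(b) By van Trees, with independent priors on the users, it suffices to bound the information about $w_1$ by $O(N)$ when the other reliabilities are known. The law of $U^tU$ does not depend on $q$, so take $q\equiv1$.

Reveal all items not rated by user 1. Also reveal the ratings $X_1,\dots,X_N\in\{\pm1\}^{n-1}$ of the other users on the added items. The law of these data does not involve $w_1$. Given them, observing $U^tU$ is equivalent to observing
$$Y=\sum_{i=1}^N\xi_iX_i+Z.$$
Here the variables $\xi_i\sim\mathrm{Ber}(p)$ and $Z_u\sim\mathrm{Bin}(N,r_u)$ are independent, with $p=(1+w_1)/2$ and $r_u=(1+w_1w_u)/2$.

Condition on the $X_i$ and put $w'=(w_2,\dots,w_n)$. The score of $(\xi,Z)$ is $(\theta+w'\cdot\zeta)/2$, where
$$\theta=\sum_i\frac{\xi_i-p}{p(1-p)},\qquad\zeta_u=\frac{Z_u-Nr_u}{r_u(1-r_u)}.$$
We have $\|\theta\|_2=O(\sqrt N)$. We must control the conditional expectation of $w'\cdot\zeta$ given $Y$.

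For a sign vector $x$, let $\rho_x=P_Z(Z-x)/P_Z(Z)$, where $P_Z$ is the mass function of $Z$. It is a product of independent factors $1+\eta_u$. For $x_u=1$,
$$\eta_u=\frac{Z_u-(N+1)r_u}{r_u(N-Z_u+1)},$$
and the case $x_u=-1$ is symmetric. Binomial moment and tail bounds give $\|\eta_u-x_u\zeta_u/N\|_2=O(1/N)$. In particular, each $\eta_u$ has mean and variance $O(1/N)$. Expanding the product in the centered variables $\eta_u-\mathbb E\eta_u$, whose distinct products are orthogonal, yields
$$\|\rho_x-1-x\cdot\zeta/N\|_2=O(n/N).\tag{3}$$

Let $g=g(Y)$ satisfy $\mathbb Eg^2\le1$. Changing $\xi_i$ from 0 to 1 has the same effect on $Y$ as adding $X_i$ to $Z$. Therefore
$$\mathbb E(g\rho_{X_i}\mid\xi_i=0)=\mathbb E\big(g\,\mathbf 1[Z+X_i\in[0,N]^{n-1}]\mid\xi_i=1\big).$$
By Cauchy–Schwarz, dropping the indicator costs $O(\sqrt n\,e^{-cN})$. The same argument applies with $-X_i$ and the two values of $\xi_i$ exchanged. With (3), this gives, for both $e=0$ and $e=1$,
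$$\mathbb E(g\mid\xi_i=1)-\mathbb E(g\mid\xi_i=0)=\tfrac1N\mathbb E(g\,X_i\cdot\zeta\mid\xi_i=e)+O(n/N).$$

Average over $e$ with the law of $\xi_i$, and sum over $i$. The left sides add up to $\mathbb E(g\theta)$. With $\bar X=\frac1N\sum_iX_i$, we obtain
$$|\mathbb E(g\,\bar X\cdot\zeta)|\le\|\theta\|_2+O(n)=O(\sqrt N).$$
As $g$ was arbitrary, $\|\mathbb E(\bar X\cdot\zeta\mid Y)\|_2=O(\sqrt N)$.

The remaining part $(w'-\bar X)\cdot\zeta$ has second moment $O(N\|w'-\bar X\|^2)$, whose mean over the $X_i$ is $O(n)$. The information about $w_1$ is thus $O(N)$. □

### 5.4 The lower bound for all summaries

**The crowd.** Put $\Gamma=\Delta-1$ and $L=\lfloor n/(4\Gamma)\rfloor\ge n/(8\Delta)$. Form a *panel* of $\Gamma$ groups, each consisting of $L$ couples of users. Independently in each couple, choose one member at random to be *active*, and give her reliability $b$ or $-b$ by a fair coin. The other member is *idle* and has reliability 0. The remaining users, at least $n/2$ of them, are *recruits* and also have reliability 0.

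For $T\subseteq[\Gamma]$, draw a set of raters as follows. Choose a uniform couple in each group. Take its active member if the group is in $T$, and its idle member otherwise. Call $|T|$ the *level*.

Group $\alpha$ contributes to the row an element $y_\alpha$ of $\Omega_\alpha=\{\pm e_u:u\text{ in group }\alpha\}$, where $e_u$ is a unit vector. Given $q=1$, let $\nu_\alpha^1$ and $\nu_\alpha^0$ be its laws in the active and idle cases. Let $\nu_T$ be the resulting product law on $\Omega=\prod_\alpha\Omega_\alpha$. For $h:\Omega\to\mathbb R$ and $0\le\ell\le\Gamma$, define
$$g_h(\ell)=\operatorname*{avg}_{|T|=\ell}\int h\,d\nu_T,\qquad V_h(\ell)=\operatorname*{avg}_{|T|=\ell}\int h^2\,d\nu_T .$$

The next lemma is the main step. For a suitable crowd, every function in a given small space has a mean that is nearly a low-degree polynomial in the level.

**LEMMA 5.4.** *Let $\mathcal H$ be a space of functions on $\Omega$ of dimension at most $d$, and let $1\le r\le\Gamma$. For some choice of the panel's reliabilities, every $h\in\mathcal H$ admits a polynomial $P$ of degree less than $r$ with $P(0)=g_h(0)$ and*
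$$\max_\ell|g_h(\ell)-P(\ell)|^2\le\Gamma d\,(C\Gamma^2/L)^r\max_\ell V_h(\ell).$$

PROOF. We bound the $r$th differences of $g_h$, using the randomness of only $r$ groups at a time.

Let $\mu_\alpha$ be uniform on $\Omega_\alpha$, and write $\nu_\alpha^1-\nu_\alpha^0=\psi_\alpha\mu_\alpha$. Explicitly,
$$\psi_\alpha(\pm e_u)=\begin{cases}2(1\pm w_u)&u\text{ active},\\-2&u\text{ idle}.\end{cases}$$
Each value is at most 4 in absolute value and has mean zero over the random crowd. Values belonging to different couples are independent. Also,
$$\nu_\alpha^0+\nu_\alpha^1\ge2(1-b)\mu_\alpha.\tag{4}$$

Fix disjoint $T,R\subseteq[\Gamma]$ with $|R|=r$. Let $\rho_{T,R}$ be obtained from $\nu_T$ by replacing its factors in $R$ with the $\mu_\alpha$. With $\psi_R=\prod_{\alpha\in R}\psi_\alpha$, we have
$$\sum_{R'\subseteq R}(-1)^{r-|R'|}\nu_{T\cup R'}=\psi_R\,\rho_{T,R}.\tag{5}$$
Let $\Xi_{T,R}$ be the squared norm of the projection of $\psi_R$ onto $\mathcal H$ in $L^2(\rho_{T,R})$. We claim that
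$$\mathbb E\,\Xi_{T,R}\le d\,(16/L)^r.\tag{6}$$

Condition on the crowd outside $R$. This fixes $\rho=\rho_{T,R}$ and leaves the law of $\psi_R$ unchanged. The kernel $\mathbb E[\psi_R(y)\psi_R(y')]$ is at most $16^r$ in absolute value. It vanishes unless $y$ and $y'$ use the same couple in every group of $R$. For each $y$, the set of such $y'$ has $\rho$-measure $L^{-r}$.

So for a fixed unit vector $h\in L^2(\rho)$, the inequality $|h(y)h(y')|\le(h(y)^2+h(y')^2)/2$ gives
$$\mathbb E\Big(\int h\psi_R\,d\rho\Big)^2\le(16/L)^r.$$
Summing over an orthonormal basis of the image of $\mathcal H$ in $L^2(\rho)$ proves (6).

Let $\Xi_\ell$ be the average of $\Xi_{T,R}$ over all pairs with $|T|=\ell$. By (6), we can fix a crowd for which
$$\sum_{\ell=0}^{\Gamma-r}\Xi_\ell\le\Gamma d(16/L)^r.$$
This choice does not depend on $h$.

Let $\nabla$ denote the forward difference. Averaging (5) over the same pairs gives
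$$\nabla^rg_h(\ell)=\operatorname*{avg}_{T,R}\int h\psi_R\,d\rho_{T,R}.$$
For $h\in\mathcal H$, Cauchy–Schwarz and then (4) give
$$|\nabla^rg_h(\ell)|^2\le\Xi_\ell\operatorname*{avg}_{T,R}\int h^2d\rho_{T,R}\le\frac{\Xi_\ell}{(2(1-b))^r}\sum_{a=0}^r\binom raV_h(\ell+a)\le\frac{\Xi_\ell\max V_h}{(1-b)^r}.$$

Finally, let $P$ interpolate $g_h$ at $0,\dots,r-1$. Then $g_h-P$ vanishes at these points and has the same $r$th differences as $g_h$. Summing $r$ times gives $\max|g_h-P|\le\Gamma^r\max|\nabla^rg_h|$, which proves the lemma. □

**LEMMA 5.5 (cf. [17]).** *If $K\ge1$ and $P$ is a polynomial of degree at most $r$ with $P(0)=0$, then*
$$|P(1)|\le2\sum_{a=1}^r\frac{|P(Ka^2)|}{Ka^2}.$$

PROOF. Interpolate at $0,K,4K,\dots,r^2K$. The Lagrange coefficient of $P(Ka^2)$ at the point 1 has absolute value at most
$$\frac1{Ka^2}\prod_{\substack{1\le a'\le r\\a'\ne a}}\frac{a'^2}{|a^2-a'^2|}=\frac1{Ka^2}\cdot\frac{2\,(r!)^2}{(r-a)!\,(r+a)!}\le\frac2{Ka^2}.\qquad\square$$

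We can now prove the main theorem. Its upper bound follows from Theorem 4.3, so only the following statement remains.

**THEOREM 5.6 (THEOREM 4.4, LOWER BOUND).** *Under the hypotheses of Theorem 4.4, let $\phi$ have at most $n^k$ counters. There are $w\in\{0,\pm b\}^n$ and a graph with all item degrees equal to $\Delta$ such that $I$ is nonsingular and $\mathrm{loss}(\phi;G,w)\ge c(1+\Delta/k^2)$.*

PROOF. We first note when information is nonsingular. Suppose a set of at least $\Delta$ users contains three of nonzero reliability, and each of its $\Delta$-subsets rates an item. The information about these users is then positive definite. Indeed, by (2), a null direction satisfies $v_jw_u+v_uw_j=0$ for all pairs. This forces $v=0$ on the three users, and then on all the others.

Put $r=4k+12$ and $K=\lfloor\Gamma/r^2\rfloor$. If $K=0$, then $\Delta/k^2=O(1)$, and the trivial bound $\mathrm{loss}\ge1$ on such a graph suffices. Assume $K\ge1$. We prove $\mathrm{loss}\ge cK$.

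*Choosing the reliabilities.* Identify $y\in\Omega$ with the vector $\sum_\alpha y_\alpha$. For a recruit $j$ and $f\in F$, define
$$f^{(j)}(y)=\frac14\sum_{q,\xi\in\{\pm1\}}\xi\,f\big(q(\xi e_j+y)\big).$$
An item rated by $j$ and one member of each group has row $q(\xi e_j+y)$, where $\mathbb E\xi=w_j$. At $w_j=0$ we have $f^{(j)}(y)=\mathbb E_i[\xi(f-\mathbb E_if)\mid y]$. Consequently
$$\frac{\partial}{\partial w_j}\mathbb E_if=\mathbb E_if^{(j)}(y),\qquad\mathrm{Var}_if\ge\mathbb E_if^{(j)}(y)^2.\tag{7}$$

The functions $f^{(j)}$ span a space $\mathcal H$ of dimension at most $n^{k+1}$ that does not depend on the reliabilities. Choose the crowd by Lemma 5.4. If the constant in $n\ge C\Delta^4$ is large enough, the factor $C\Gamma^2/L$ in that lemma is at most $n^{-1/4}$. The lemma then gives, for every $h\in\mathcal H$,
$$\max|g_h-P|^2\le\Gamma n^{k+1}n^{-(k+3)}\max V_h\le\Delta^{-7}\max V_h.\tag{8}$$
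Each $h\in\mathcal H$ is odd, and at level 0 all ratings are independent fair signs. Thus $P(0)=g_h(0)=0$.

*Choosing the graph.* For $0\le\ell\le\Gamma$, set
$$\omega_\ell=\begin{cases}\Delta^{-2}+1/\ell&\text{if }\ell\in\{K,4K,\dots,r^2K\},\\ \Delta^{-2}&\text{otherwise.}\end{cases}$$
Then $\sum_\ell\omega_\ell\le3/K$. Give each recruit $B$ items of level 1, and $B\omega_\ell$ further items of each level $\ell$. Spread the items of each level evenly over the panel sets of that level. The integer $B$ is chosen to make all multiplicities integral.

*The information in the summary.* Fix a recruit $j$ and $f\in F$. Put $h=f^{(j)}$ and $W=\sum_\ell\omega_\ell V_h(\ell)$. Then
$$\max V_h\le\Delta^2W,\qquad\sum_\ell\omega_\ell|g_h(\ell)|\le\sqrt{3W/K},$$
the second by Cauchy–Schwarz and $g_h^2\le V_h$. The coefficients in Lemma 5.5 sum to at most 4, so that lemma and (8) give
$$|g_h(1)|\le2\sum_\ell\omega_\ell|g_h(\ell)|+5\Delta^{-5/2}\sqrt W\le C\sqrt{W/K}.$$
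By (7),
$$\Big|\sum_i\frac{\partial}{\partial w_j}\mathbb E_if\Big|=B\Big|g_h(1)+\sum_\ell\omega_\ell g_h(\ell)\Big|\le CB\sqrt{W/K},\qquad\sum_i\mathrm{Var}_if\ge BW.$$
Hence (1) gives $J_{jj}\le CB/K$ for every recruit. This bound survives the addition of items rated only by the panel, since they add nothing to the derivative and can only increase the variance.

*The information in the ratings.* On an item of level 1 with active rater $u$, the score of the recruit $j$ is $w_ux_jx_u$. Thus $I_{jj}\ge Bb^2$.

On any item she rates, her score is the independent fair sign $x_j$ times a function of the other ratings. The other users' scores do not involve $x_j$. So row $j$ of $I$ vanishes off the diagonal.

Now add many copies of every $\Delta$-subset of the panel. By the first paragraph, this makes the panel block of $I$ nonsingular and the trace of its inverse as small as we wish. If $n'$ is the number of recruits, we obtain
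$$\operatorname{tr}I^{-1}\le\frac{2n'}{Bb^2},\qquad\operatorname{tr}J^{-1}\ge\frac{n'K}{CB}.$$
Their ratio is at least $cK$. □

## 6. CONCLUSIONS

On arbitrary assignment graphs, replacing the ratings by the agreement matrix costs a factor $\Theta(\Delta)$ in the worst case, because items of very different strength are added into the same entries. With $n^k$ counters fixed in advance, the best possible cost is $\Theta(1+\Delta/k^2)$. With rough knowledge of the strengths, $n^2$ counters give constant cost. The lower bounds do not constrain algorithms, such as EM, that return to the raw ratings.

Several questions remain. The hard graph in Theorem 4.4 depends on the summary, and we do not know the best loss for a summary designed for a given graph when the reliabilities are unknown. Apart from Theorem 4.1, our results concern the large-sample limit, and their constants deteriorate as $b\to1$. We have not measured the loss on real datasets; formula (1) makes this a finite matrix computation for any given $G$ and $w$.
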